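\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\def\div{\mathrm{div}}
\def\step#1#2{\par\smallskip\noindent{\underline{\it Step~#1.}}\emph{ #2}\\}
\def\L{{\mathcal L}}
\def\R{{\mathbb R}}
\def\II{\mathrm{II}}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Remark}[Lemma]{Remark}

\begin{document}
\title{\textbf{\Large The Cheeger constant of curved layers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the Cheeger problem in tubular neighbourhoods of complete submanifolds. Consider a layer about a surface of genus $g$ in space, thinner than the smallest radius of curvature divided by $\max\{g,1\}$. If the surface is compact, the layer is its own unique Cheeger set, and its Cheeger constant depends only on the thickness, the area and the genus. Otherwise the constant is the inverse of the half-thickness, and there is no Cheeger set. The dependence on the genus is sharp: the critical thickness is asymptotic to $3\pi/(8g)$ times the radius of curvature. For submanifolds of any dimension, codimension and topology, we enclose the Cheeger constant between two nearby values of an intrinsic isoperimetric quantity, whether or not the tube is its own Cheeger set. From dimension three on, no bound on curvature and topology forces it to be so.
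\end{abstract}

\section{Introduction}
The \emph{Cheeger constant} of an open set $\Omega\subseteq\R^d$ is the number
\begin{equation}\label{cheeger}
h(\Omega):=\inf_{S\subseteq\Omega}\frac{P(S)}{|S|}\,,
\end{equation}
where $P(S)$ is the perimeter of $S$ in $\R^d$, and the volume $|S|$ is required to be positive and finite. A set attaining the infimum is a \emph{Cheeger set}. Sets are identified up to null sets.

In the plane, (\ref{cheeger}) can be solved for convex domains~\cite{KLR} and for Jordan domains without necks~\cite{LNS}. In higher dimensions explicit solutions are rare. The following ones originate in the work of Krej\v{c}i\v{r}\'{\i}k and Pratelli on curved strips.

\begin{Theorem}[\cite{KP} for $d=2$, \cite{KLV} in general]\label{Thm.known}
Let $\Omega$ be a non-overlapping tube of radius $a$ about a complete curve in $\R^d$. Then $h(\Omega)=(d-1)/a$. If the curve is closed, $\Omega$ is its own Cheeger set. Otherwise there is no Cheeger set.
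\end{Theorem}

Spherical shells are also solved in~\cite{KLV}, and tubes about curves in space forms in~\cite{V}. Finite strips and cylinders are studied in~\cite{KP,LP,PS}. Krej\v{c}i\v{r}\'{\i}k, Leonardi and Vlachopulos~\cite{KLV} posed the problem of finding the Cheeger constant of tubes about general submanifolds.

A new difficulty appears already for surfaces. Along a curve, every normal fibre of the tube has the same ratio of boundary to volume. Along a surface, this ratio increases with the Gauss curvature. A competitor in~(\ref{cheeger}) therefore gains by keeping the saddle-shaped regions and discarding the rest, and it pays only along the cut. The gain is an integral over a region, which may be arbitrarily large compared with its boundary. So it is not clear that any condition on thickness and curvature can lead to a formula valid for surfaces of all sizes, let alone for non-compact ones.\par\bigskip

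The aim of this paper is to show that such a condition exists, and that it is governed by the topology. Let $M\subseteq\R^3$ be a complete surface of genus $g$, with principal curvatures bounded by $\kappa$, and let $\Omega$ be a non-overlapping layer of thickness $2a$ about $M$. We prove in Theorem~\ref{Thm.layer} that, if $2a\kappa\max\{g,1\}<1$, then
\[
h(\Omega)=\frac{|M|+2\pi\chi(M)\,a^2}{a|M|+\frac{2\pi}3\chi(M)\,a^3}\quad\hbox{for compact $M$,}\qquad\qquad
h(\Omega)=\frac1a\quad\hbox{otherwise.}
\]
Nothing is assumed on the area, the diameter or the isoperimetric constant of $M$, nor on its ends. The factor $g$ is necessary: the critical value of $a\kappa$ is $3\pi/(16g)+O(g^{-2})$, and we find the corresponding constant in every codimension (Theorem~\ref{Thm.critical}). For each $g\geq2$ there are thicker unbounded layers which have $h(\Omega)<1/a$ and do possess a Cheeger set (Proposition~\ref{Prop.neck}). If $\dim M\geq3$, no threshold of this kind exists, even for spheres (Proposition~\ref{Prop.higher}).

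The general problem of~\cite{KLV} thus needs an answer which also covers tubes that are not their own Cheeger sets. Theorem~\ref{Thm.general} gives one for every complete submanifold with $a\kappa$ below a dimensional constant. Up to an error smaller by a factor $a\kappa$ than the order of the curvature effect, $h(\Omega)$ is the value of an isoperimetric problem on $M$ which involves only the Riemannian metric. This is a counterpart of Weyl's theorem on the volume of tubes~\cite{Weyl}.\par\bigskip

Two comments are in order. The first concerns the method. Our lower bounds start from test vector fields, as in~\cite{BCN,Grieser} and~\cite[Remark~9]{KP}. We use fields directed along the fibres, and spend the room left in the constraint on their length to charge for the cut. On a surface, the gain is then bounded by the length of the cut (Lemma~\ref{Lem.GB}). For this we apply the theorems of Gauss--Bonnet and Fenchel to a minimizer of a prescribed curvature functional, a device in the spirit of Gromov's $\mu$-bubbles~\cite{Gromov2}.

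The second concerns what is not proved. For $g\leq1$ our result covers $a\kappa<1/2$, while a layer can be non-overlapping up to $a\kappa=1$. We know no counterexample in the remaining range, and we leave it open.

\subsection{The geometrical setting}
Let $M\subseteq\R^d$ be a smooth connected submanifold without boundary, closed as a subset of $\R^d$, of dimension $k\geq2$ and codimension $m=d-k\geq1$. Let $\kappa>0$ be such that its second fundamental form satisfies $|\II(e,e)|\leq\kappa$ for all unit tangent vectors $e$. For $q\in M$ and a normal vector $t$ at $q$, put $\L(q,t):=q+t$. We always assume that
\begin{equation}\label{Ass}
\theta:=a\kappa<1\qquad\hbox{and}\qquad \L\hbox{ is injective on }\{|t|\leq a\}\,.
\end{equation}
The tube is $\Omega:=\L(\{|t|<a\})$, and $\Omega_U$ is its part lying over $U\subseteq M$. We write $P_M(U)$ for the perimeter of $U$ in $M$, and $\omega_j$ for the volume of the unit ball of $\R^j$. The letter $c$ denotes constants depending only on $d$.

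Define the symmetric operator $A_t$ by $A_tX\cdot Y=-\II(X,Y)\cdot t$, so that $\|A_t\|\leq\kappa|t|$. Let $\nabla_t$ be the gradient along the fibres, and $\nabla_q$ the gradient in $q$ taken with $t$ parallel in the normal bundle. Then
\begin{equation}\label{metric}
dx=J\,dq\,dt\,,\qquad J:=\det(I+A_t)\,,\qquad
|\nabla u|^2=|\nabla_tu|^2+\big|(I+A_t)^{-1}\nabla_qu\big|^2\,.
\end{equation}
The densities of volume and of boundary area are
\[
v(q):=\int_{|t|<a}J\,,\qquad s(q):=\int_{|t|=a}J\,.
\]
By~\cite{Weyl}, they are polynomials in $a$ and in the Riemann tensor of $M$. For smooth bounded $U$ we have
\begin{equation}\label{cylinder}
|\Omega_U|=\int_Uv\,,\qquad P(\Omega_U)\leq\int_Us+c\,a^mP_M(U)\,.
\end{equation}
The intrinsic problem mentioned above is
\begin{equation}\label{intrinsic}
h_\sigma:=\inf_U\ \frac{\sigma P_M(U)+\int_Us}{\int_Uv}\,,\qquad \sigma\geq0\,,
\end{equation}
where $U$ runs over the bounded subsets of $M$ of positive measure. The relevant value of $\sigma$ will be
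\[
\sigma_0:=\tfrac12\,\omega_{m+1}\,a^m\,.
\]
For $m=1$ this is $\pi a/2$, the cost of one end of a long strip found in~\cite{LP}.

Since $\II$ is bounded, $M$ is locally a Lipschitz graph over discs of a fixed size. In particular, $|M|=\infty$ if $M$ is not compact. By~(\ref{Ass}), the measure of $U_R:=M\cap\{|x|<R\}$ grows at most like $R^d$. By the coarea formula, $P_M(U_R)\leq\frac{d}{dR}|U_R|$ for almost every $R$. Hence there are smooth bounded sets $U_j$ with
\begin{equation}\label{folner}
P_M(U_j)/|U_j|\to0\,.
\end{equation}
It follows that $\inf s/v\leq h_\sigma\leq\sup s/v$. The term of $J$ linear in $t$ contributes neither to $s$ nor to $v$. So, for $\theta\leq1/2$ and every $\sigma\geq 0$,
\begin{equation}\label{rough}
|a\,s/v-m|\leq c\theta^2\,,\qquad |a\,h_\sigma-m|\leq c\theta^2\,.
\end{equation}

Suppose now that $k=2$. The genus of a compact surface is defined by $\chi=2-2g$; it may be a half-integer in the non-orientable case, which does not occur for $d=3$. The genus of a non-compact surface is the supremum of the genera of its compact connected subsurfaces, with their boundary circles capped by discs. By the Gauss equation, the Gauss curvature $K$ is the trace of the quadratic form $t\mapsto\det A_t$, and
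\[
-\beta\kappa^2\leq K\leq\kappa^2\,,\qquad\hbox{where $\beta:=1$ if $d=3$, and $\beta:=2$ if $d>3$.}
\]
Therefore $v=\omega_ma^m\big(1+Ka^2/(m+2)\big)$ and $s=\omega_ma^{m-1}(m+Ka^2)$. We put $\bar K:=2\pi\chi(M)/|M|$ if $M$ is compact and $\bar K:=0$ otherwise, and we define
\begin{equation}\label{hstar}
h^*:=\frac{(m+2)(m+\bar Ka^2)}{a\,(m+2+\bar Ka^2)}\,,\qquad\hbox{so that}\qquad
s-h^*v=\frac{2\omega_ma^{m+1}}{m+2+\bar Ka^2}\,(K-\bar K)\,.
\end{equation}
Thus $h^*=P(\Omega)/|\Omega|$ in the compact case, and $h^*=m/a$ in the non-compact one.

\section{The geometrical estimates}
This section contains the bounds from which the main results will be assembled. Two of them rely on replacing a subset of $M$ by one with controlled mean curvature. This is a standard application of the theory of perimeter minimizers, which we record first. By mean curvature we mean the sum of the principal curvatures, counted positive for small balls.

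\begin{Lemma}[Regular competitors]\label{Lem.regular}
Let $\sigma,b>0$, and let $\varphi\leq b$ be a smooth bounded function on $M$. Suppose that
\begin{equation}\label{negative}
\sigma P_M(U)+\int_U\varphi<0
\end{equation}
for some bounded set $U=U_0$. Then~(\ref{negative}) holds for a bounded open set $U$ with the following properties. Its boundary is a smooth hypersurface outside a closed singular set of dimension at most $k-8$. No singular point is touched by a geodesic ball contained in $M\setminus U$. The mean curvature $\eta$ of the regular part satisfies $-b\leq\sigma\eta\leq-\varphi$.
\end{Lemma}
\begin{proof}
Choose a smooth $f$ with $\varphi\leq f\leq b$, equal to $\varphi$ on $U_0$ and to $b$ outside a compact set. A minimizing sequence for $\sigma P_M(U)+\int_Uf$ has bounded perimeter and measure. By compactness in $BV_{\rm loc}$ and Fatou's lemma there is a minimizer $U$, and it satisfies~(\ref{negative}). The regularity of $\partial U$ and the equation $\sigma\eta=-f$ are classical~\cite{Maggi,Morgan}. At a point touched by a ball, the tangent cone lies in a half-space and so is flat; hence the point is regular~\cite[Appendix~C]{Gromov1}. Finally, the density estimates for minimizers hold uniformly on $M$, since $\II$ is bounded. So each unit ball centred in $\overline U$ contains a fixed amount of $U$, and $|U|<\infty$ implies that $U$ is bounded.
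\end{proof}

\begin{Lemma}[Upper bound]\label{Lem.upper}
There are $\theta_0,c_0>0$, depending only on $d$, such that for $\theta\leq\theta_0$
\[
h(\Omega)\leq h_{\sigma_+}\,,\qquad\hbox{where }\sigma_+:=(1+c_0\theta)\,\sigma_0\,.
\]
\end{Lemma}
\begin{proof}
We scale so that $a=1$. The constants $c$ in this proof do not depend on $c_0$. Take $\lambda\in(h_{\sigma_+},h_{\sigma_+}+\theta)$ and put $\varphi:=s-\lambda v$. By~(\ref{rough}), $|\lambda-m|\leq c\theta$ and $|\varphi|\leq c\theta$. Lemma~\ref{Lem.regular} gives a set $U$ with $\sigma_+P_M(U)+\int_U\varphi<0$ and $|\eta|\leq c\theta$.

Let $\delta$ be the distance from $U$ in $M$. Every point with $\delta>0$ lies on a minimizing normal geodesic issuing from a regular point of $\partial U$. The sectional curvatures of $M$ are at least $-2\theta^2$. By the Heintze--Karcher comparison theorem~\cite{HK}, the Jacobian of the normal exponential map along such a geodesic, at distance $r\leq1$, is at most
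\[
\bigg(\cosh(\sqrt2\,\theta r)+\frac{\eta}{k-1}\,\frac{\sinh(\sqrt2\,\theta r)}{\sqrt2\,\theta}\bigg)^{k-1}\leq1+c\theta\,.
\]
Consequently, for every Borel function $w\geq0$,
\begin{equation}\label{collar}
\int_{\{0<\delta<1\}}w(\delta)\,dq\leq(1+c\theta)\,P_M(U)\int_0^1w(r)\,dr\,.
\end{equation}

We test~(\ref{cheeger}) with $\Omega_U$ completed by a round rim. Namely, let $y(r):=\sqrt{1-r^2}$ and
\[
S:=\big\{q+t:\ \delta(q)<1,\ |t|<y(\delta(q))\big\}\,.
\]
The boundary of $S$ consists of the locally Lipschitz graph $\{|t|=y(\delta)\}$ over $\{\delta<1\}$, together with a subset of $\{\delta=1\}\subseteq M$, which is $\mathcal H^{d-1}$-negligible. The part of the graph over $\overline U$ has area $\int_Us$. By~(\ref{metric}), the rest has an area density with respect to $dq$ of at most
\[
(1+c\theta)\,m\omega_m\,y^{m-1}\sqrt{1+y'^2}=(1+c\theta)\,m\omega_m\,y^{m-2}\,.
\]
The volume density there is at least $(1-c\theta)\,\omega_my^m$. Hence
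\[
P(S)-\lambda|S|\leq\int_U\varphi+\int_{\{0<\delta<1\}}w(\delta)\,dq\,,\qquad
w:=m\omega_m\big((1+c\theta)y^{m-2}-y^m\big)\geq0\,.
\]
The function $y^{m-2}$ is integrable on $(0,1)$, and an integration by parts gives
\[
m\omega_m\int_0^1(y^{m-2}-y^m)=\omega_m\int_0^1y^m=\sigma_0\,.
\]
So~(\ref{collar}) yields $P(S)-\lambda|S|\leq\int_U\varphi+(1+c\theta)\sigma_0P_M(U)$, which is negative if $c_0\geq c$. Thus $h(\Omega)<\lambda$, and we let $\lambda$ decrease to $h_{\sigma_+}$.
\end{proof}

The next lemma explains why surfaces are special. However large a region may be, its excess of curvature is controlled by the length of its boundary.

\begin{Lemma}[Total curvature and boundary length]\label{Lem.GB}
Let $M$ be a surface of finite genus $g$, and define $C>0$ by
\[
C^2:=1+2\beta\quad\hbox{if }g\leq1\,,\qquad\qquad C^2:=(2g-1)^2+2\beta+\beta^2\quad\hbox{if }g>1\,.
\]
Then every bounded set $U\subseteq M$ satisfies
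\begin{equation}\label{GB}
\bigg|\int_U(K-\bar K)\bigg|\leq C\kappa\,P_M(U)\,.
\end{equation}
Moreover, $h(\Omega)\leq h^*$.
\end{Lemma}
\begin{proof}
Here we scale so that $\kappa=1$. Put $n:=\max\{1,2g-1\}$ and
\[
G(U):=C\,P_M(U)+\int_U(K-\bar K)\,.
\]
The first three steps show that $G\geq0$.

\step{I}{A consequence of Fenchel's theorem.}
Let $U$ be a smooth bounded set whose boundary has $N\geq1$ components and geodesic curvature $\eta$. As a curve in $\R^d$, each component has curvature at most $\sqrt{1+\eta^2}$. The total curvature of a closed curve is at least $2\pi$~\cite{Fenchel,Borsuk}, so
\begin{equation}\label{fenchel}
\int_{\partial U}\sqrt{1+\eta^2}\geq2\pi N\,.
\end{equation}
The constant $C$ has been chosen so that
\begin{equation}\label{choice}
C-\eta\geq n\sqrt{1+\eta^2}\qquad\hbox{whenever}\quad-1-\beta\leq C\eta\leq\beta\,.
\end{equation}
Indeed, the left side is positive, and with $x=C\eta$ the difference of the squares is
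\[
C^2-n^2-2x-(n^2-1)\,x^2/C^2\,.
\]
If $n=1$, this equals $2(\beta-x)\geq0$. If $n>1$, it is at least $(1+\beta)^2-(1+x)^2\geq0$.

\step{II}{The case $\bar K\leq0$.}
Suppose that $G$ takes a negative value. Lemma~\ref{Lem.regular} gives a smooth bounded $U$ with $G(U)<0$ and
\[
-1-\beta\leq C\eta\leq\bar K-K\leq\beta\,.
\]
We have $N\geq1$, because $G(\emptyset)=0$, and $G(M)=0$ if $M$ is compact. By the definition of the genus, $\overline U$ embeds in a closed connected surface with Euler characteristic at least $2-2g$. Its complement there has at most $N$ components, each with Euler characteristic at most $1$. Hence $\chi(\overline U)\geq2-2g-N\geq-nN$. The Gauss--Bonnet theorem, (\ref{choice}) and~(\ref{fenchel}) give the contradiction
\[
G(U)=\int_{\partial U}(C-\eta)+2\pi\chi(\overline U)-\bar K|U|\geq2\pi nN-2\pi nN=0\,.
\]

\step{III}{The case $\bar K>0$.}
Now $M$ is compact and $n=1$. If $G$ takes a negative value, we obtain $U$ as before, but only with $-1-\beta\leq C\eta\leq\beta+\bar K$. The function $\eta\mapsto C-\eta-\sqrt{1+\eta^2}$ is $2$-Lipschitz, so by~(\ref{choice}) it is at least $-2\bar K/C$ on $\partial U$. Put $U':=M\setminus U$. Then $G(U)=C\,P_M(U)-\int_{U'}(K-\bar K)$, so $G(U)<0$ and $K\leq1$ force $|U'|>C\,P_M(U)$. Applying Gauss--Bonnet to $U'$, and using $\chi(U')\leq N$ and~(\ref{fenchel}), we find
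\[
G(U)=\int_{\partial U}(C-\eta)-2\pi\chi(U')+\bar K|U'|\geq\bar K\Big(|U'|-\frac2C\,P_M(U)\Big)\,.
\]
This is positive since $C^2\geq3$, which is again a contradiction.

\step{IV}{Conclusion.}
If $M$ is compact, (\ref{GB}) follows from $G(U)\geq0$ and $G(M\setminus U)\geq0$, and $h(\Omega)\leq h^*$ is obvious. Let then $M$ be non-compact, and suppose that $C\,P_M(U)-\int_UK<0$ for some bounded $U$. By Lemma~\ref{Lem.regular}, with $\varphi=-K$ and $b=\beta$, we may assume that $U$ is smooth and $-1\leq-C\eta\leq\beta$. We apply~(\ref{choice}) to $-\eta$. Since $\chi(\overline U)\leq N$,
\[
C\,P_M(U)-\int_UK=\int_{\partial U}(C+\eta)-2\pi\chi(\overline U)\geq0\,.
\]
This contradiction completes the proof of~(\ref{GB}). Finally, by~(\ref{cylinder}), (\ref{hstar}) and~(\ref{GB}), the quantity $P(\Omega_U)-h^*|\Omega_U|$ is at most a fixed multiple of $P_M(U)$. The sets~(\ref{folner}) then give $h(\Omega)\leq h^*$.
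\end{proof}

We turn to lower bounds. The following criterion transfers an inequality on $M$ to the tube.

\begin{Lemma}[Test fields along the fibres]\label{Lem.test}
Let $\sigma>0$ and $\lambda\leq h_\sigma$. Let $\mu(t)\geq0$ be a smooth radial function on $\{|t|<a\}$, and let $\Phi(q,t)$ be a smooth field on $\{|t|<a\}$ with values in the normal space at $q$. Assume that
\begin{align}
&\div_t\,\Phi=\lambda J+(s-\lambda v)\,\mu\,,\label{cond1}\\
&|\Phi|^2+\sigma^2\mu^2\,\|I+A_t\|^2<J^2\,.\label{cond2}
\end{align}
Then $h(\Omega)\geq\lambda$. If equality holds, no set other than $\Omega$ can be a Cheeger set.
\end{Lemma}
\begin{proof}
Write the left side of~(\ref{cond2}) as $\rho^2J^2$, where $\rho:\Omega\to[0,1)$ is continuous. Let $u\in C_c^\infty(\Omega)$ be non-negative. By~(\ref{metric}) and the Cauchy--Schwarz inequality,
\[
\rho\,J\,|\nabla u|\geq-\Phi\cdot\nabla_tu+\sigma\mu\,|\nabla_qu|\,.
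\]
Put $f(q):=\int\mu(t)\,u(q+t)\,dt$. Parallel transport in the normal bundle preserves $\mu\,dt$, so $\nabla f=\int\mu\,\nabla_qu\,dt$. Integrating by parts on each fibre and using~(\ref{cond1}), we get
\[
\int_\Omega\rho\,|\nabla u|\geq\lambda\int_\Omega u+\int_M\Big(\sigma|\nabla f|+(s-\lambda v)f\Big)\,.
\]
By the coarea formula, the last integral equals
\[
\int_0^\infty\bigg(\sigma P_M(\{f>r\})+\int_{\{f>r\}}(s-\lambda v)\bigg)\,dr\,,
\]
which is non-negative because $\lambda\leq h_\sigma$. Therefore
\begin{equation}\label{deficit}
\int_\Omega|\nabla u|-\lambda\int_\Omega u\geq\int_\Omega(1-\rho)\,|\nabla u|\,.
\end{equation}

Let now $S\subseteq\Omega$ have finite volume and perimeter. Intersect it with a large ball, which does not increase the perimeter. Then apply the map $q+t\mapsto q+(1-\varepsilon)t$, which tends to the identity in $C^1$ on bounded sets, and mollify. This produces non-negative $u_j\in C^\infty_c(\Omega)$ with $u_j\to1_S$ in $L^1$ and $\limsup\int|\nabla u_j|\leq P(S)$. The right side of~(\ref{deficit}) is lower semicontinuous, hence
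\[
P(S)-\lambda|S|\geq\int_\Omega(1-\rho)\,d|D1_S|\geq0\,.
\]
If the left side vanishes, $1_S$ is constant on the connected set $\Omega$.
\end{proof}

\begin{Lemma}[Lower bound]\label{Lem.lower}
There are $\theta_0,c_0>0$, depending only on $d$ and with $c_0\theta_0<1$, such that for $\theta\leq\theta_0$
\[
h(\Omega)\geq h_{\sigma_-}\,,\qquad\hbox{where }\sigma_-:=(1-c_0\theta)\,\sigma_0\,.
\]
If equality holds, no set other than $\Omega$ can be a Cheeger set.
\end{Lemma}
\begin{proof}
Let $a=1$, $\lambda:=h_{\sigma_-}$ and $\varphi:=s-\lambda v$. By~(\ref{rough}), $|\lambda-m|$ and $|\varphi|$ are at most $c\theta$, with $c$ independent of $c_0$. We choose $\mu(t):=\sqrt{1-|t|^2}/\sigma_0$, which has integral $1$. The function
\[
Q:=\lambda J-\div_t(Jt)+\frac\varphi{\omega_m}=(\lambda-m)J-t\cdot\nabla_tJ+\frac\varphi{\omega_m}
\]
is a polynomial in $t$ of degree at most $k$, with coefficients bounded by $c\theta$. Its integral over the unit ball is $\lambda v-s+\varphi=0$.

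The operator $p\mapsto\div_t\big((1-|t|^2)\nabla_tp\big)$ maps the polynomials of degree at most $k$ into those of degree at most $k$ with zero integral. Multiplying by $p$ and integrating shows that its kernel consists of the constants. By counting dimensions, it is onto. So there is a unique such $p$ with $p(0)=0$ and image $Q$. It depends smoothly on $q$, and $|\nabla_tp|\leq c\theta$. Next, put
\[
\psi(r):=r^{-m}\int_0^r\Big(\mu(\xi)-\frac1{\omega_m}\Big)\xi^{m-1}\,d\xi\,.
\]
Then $\div_t\big(\psi(|t|)\,t\big)=\mu-1/\omega_m$. Moreover $\psi(1)=0$, so $|\psi(r)|\leq c(1-r^2)$. The field
\[
\Phi:=Jt+(1-|t|^2)\nabla_tp+\varphi\,\psi(|t|)\,t
\]
therefore satisfies~(\ref{cond1}), and $|\Phi|\leq J|t|+c\theta(1-|t|^2)$. Since $|J-1|\leq c\theta$, this gives
\[
J^2-|\Phi|^2\geq(1-c\theta)(1-|t|^2)\,,\qquad\hbox{while}\qquad
\sigma_-^2\mu^2\|I+A_t\|^2\leq(1-c_0\theta)^2(1+\theta)^2(1-|t|^2)\,.
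\]
So~(\ref{cond2}) holds if $c_0$ is large and $\theta_0$ is small, and Lemma~\ref{Lem.test} applies.
\end{proof}

\section{The main results}
We begin with arbitrary submanifolds, and then pass to surfaces, for which the intrinsic problem can be solved.

\subsection{The case of a general submanifold}

\begin{Theorem}\label{Thm.general}
There are $\theta_0,c_0>0$, depending only on $d$, with the following property. If $M$, compact or not, satisfies~(\ref{Ass}) with $a\kappa\leq\theta_0$, then
\begin{equation}\label{twosided}
h_{\sigma_-}\leq h(\Omega)\leq h_{\sigma_+}\,,\qquad \sigma_\pm=(1\pm c_0a\kappa)\,\tfrac12\,\omega_{m+1}a^m\,.
\end{equation}
If the first inequality is an equality, no set other than $\Omega$ can be a Cheeger set. In all cases,
\begin{equation}\label{error}
\big|h(\Omega)-h_{\sigma_0}\big|\leq c\,a^2\kappa^3\,.
\end{equation}
\end{Theorem}
\begin{proof}
Since $h_\sigma$ is non-decreasing in $\sigma$, we may use the same constants in Lemmas~\ref{Lem.upper} and~\ref{Lem.lower}, and assume $c_0\theta_0\leq1/2$. Only~(\ref{error}) remains to be shown. As an infimum of affine functions, $\sigma\mapsto h_\sigma$ is concave. So, by~(\ref{rough}),
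\[
h_{\sigma_+}-h_{\sigma_-}\leq\frac{\sigma_+-\sigma_-}{\sigma_-}\,\big(h_{\sigma_-}-h_0\big)\leq\frac{c\,\theta^3}a\,.\qedhere
\]
\end{proof}

The error in~(\ref{error}) should be compared with $h(\Omega)-m/a$, which can be of order $a\kappa^2$. The number $h_{\sigma_0}$ is the same for all isometric embeddings of $M$ in $\R^d$.

\subsection{The case of a layer in space}

\begin{Theorem}\label{Thm.layer}
Let $M\subseteq\R^3$ be a surface of genus $g$ satisfying~(\ref{Ass}), and suppose that
\[
2a\kappa\,\max\{g,1\}<1\,.
\]
\begin{enumerate}
\item[\emph{(i)}] If $M$ is compact, then $\Omega$ is its own unique Cheeger set, and
\[
h(\Omega)=\frac{|M|+2\pi\chi(M)\,a^2}{a|M|+\frac{2\pi}3\chi(M)\,a^3}\,.
\]
\item[\emph{(ii)}] If $M$ is not compact, then $h(\Omega)=1/a$ and there is no Cheeger set.
\end{enumerate}
\end{Theorem}
\begin{proof}
In both cases the claimed value is $h^*$, and $h(\Omega)\leq h^*$ by Lemma~\ref{Lem.GB}. In case~(ii) the set $\Omega$ has infinite volume. So it suffices to verify the hypotheses of Lemma~\ref{Lem.test} with $\lambda=h^*$.

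Let $a=1$. We fix a unit normal and regard $t$ as a number in $(-1,1)$. Then
\[
J=(1+\kappa_1t)(1+\kappa_2t)=1+Ht+Kt^2\,,\qquad|\kappa_1|,|\kappa_2|\leq\theta<\tfrac12\,.
\]
By~(\ref{hstar}), $\lambda=3(1+\bar K)/(3+\bar K)$ and $s-\lambda v=4(K-\bar K)/(3+\bar K)$. We choose
\[
\sigma:=\frac{4C\theta}{3+\bar K}\,,\qquad\mu(t):=\frac34\,(1-t^2)\,,
\]
so that $\lambda\leq h_\sigma$ by~(\ref{GB}).

\step{I}{The test field.}
Define
\[
\Phi_0:=tJ+(1-t^2)\Big(\frac H2+Kt\Big)\,,\qquad
\Phi_1:=tJ-(1-t^2)\Big(\frac H2+t\Big)\,,\qquad
\Phi:=\frac{3\Phi_0+\bar K\Phi_1}{3+\bar K}\,.
\]
For $\kappa_2=0$, the quotient $\Phi_0/J$ is the field of~\cite[Remark~9]{KP}. One computes
\[
\partial_t\Phi_0=J+K(1-t^2)\,,\qquad\partial_t\Phi_1=3J-3(1-t^2)\,,
\]
and~(\ref{cond1}) follows.

The functions $J,\Phi_0,\Phi_1$ are affine in each of $\kappa_1,\kappa_2$ separately. Each inequality in the next two steps is a convex condition on functions of this kind. It is therefore enough to check it when $\kappa_1=e$ and $\kappa_2=\pm e$, with $e=\pm\theta$.

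\step{II}{The room left by $\Phi_0$.}
We claim that
\begin{equation}\label{room}
\sqrt{\Phi_0^2+(1-\theta^2)(1-t^2)^2(1+\kappa_1t)^2}\leq J\,.
\end{equation}
If $\kappa_2=e$, then $\Phi_0=(1+et)(t+e)$ and $J^2-\Phi_0^2=(1-\theta^2)(1-t^2)(1+et)^2$, which suffices. If $\kappa_2=-e$, then $\Phi_0=(1-\theta^2)t$ and $J^2-\Phi_0^2=(1-t^2)(1-\theta^4t^2)$. Since $(1-\theta^2)(1-t^2)\leq(1-et)^2$, we have
\[
(1-\theta^2)(1-t^2)(1+et)^2\leq(1-\theta^2t^2)^2\leq1-\theta^4t^2\,.
\]
This proves~(\ref{room}). By symmetry it also holds with $\kappa_2$ in place of $\kappa_1$.

\step{III}{Comparison of $\Phi_1$ with $\Phi_0$.}
We claim that
\begin{equation}\label{compare}
0\leq J\pm\Phi_1\leq\frac{3+\theta}{1-\theta}\,(J\pm\Phi_0)\,.
\end{equation}
Reversing the normal exchanges the two signs, so we consider the upper one. Write $J+\Phi_i=(1+t)\,p_i$. Then
\[
\begin{array}{lll}
p_0=(1+e)(1+et)\,,\quad& p_1=(1+e^2)t^2+(3e-1)t+1-e\quad&\hbox{if }\kappa_2=e\,,\\[2pt]
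p_0=1-\theta^2t\,,& p_1=(1-\theta^2)t^2-t+1&\hbox{if }\kappa_2=-e\,.
\end{array}
\]
The discriminants of $p_1$ are $(1+e)^2(4e-3)$ and $4\theta^2-3$. Both are negative, so $p_1>0$. As $p_1$ is convex and $p_0$ is affine in $t$, the upper bound need only be checked at $t=\pm1$. At $t=1$ we have $p_1=p_0$. At $t=-1$ the ratio $p_1/p_0$ equals $(3-e)/(1+e)$ or $(3-\theta^2)/(1+\theta^2)$. This proves~(\ref{compare}).

\step{IV}{Conclusion.}
Put $\alpha:=1$ if $g\leq1$, and $\alpha:=1-\frac{13}9\theta^2$ if $g\geq2$. In the first case $\bar K\geq0$. In the second, $-\theta^2\leq\bar K\leq0$ and $\theta<1/4$, so the constant in~(\ref{compare}) is at most $13/3$. In both cases
\[
(3+\bar K)(J\pm\Phi)=3(J\pm\Phi_0)+\bar K(J\pm\Phi_1)\geq3\alpha\,(J\pm\Phi_0)\geq0\,.
\]
Multiplying these two inequalities and using~(\ref{room}), we obtain
\[
J^2-\Phi^2\geq\frac{9\alpha^2(1-\theta^2)}{(3+\bar K)^2}\,(1-t^2)^2\,\|I+A_t\|^2\,.
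\]
Hence~(\ref{cond2}) holds provided that $C^2\theta^2<\alpha^2(1-\theta^2)$. If $g\leq1$, then $C^2=3$ and this is the assumption $\theta<1/2$. If $g\geq2$, then $C^2=(2g-1)^2+3$ and $(2g-1)\theta<1-\theta$, so
\[
C^2\theta^2<1-2\theta+4\theta^2<1-4\theta^2<1-\tfrac{35}9\,\theta^2\leq\alpha^2(1-\theta^2)\,.\qedhere
\]
\end{proof}

\begin{Remark}{\rm
In particular, $h(\Omega)=1/a$ for every non-overlapping layer with $2a\kappa<1$ about a torus, knotted or not, about an entire graph, or about a helicoid or a catenoid. The Dirichlet Laplacian behaves differently. For the catenoid, for instance, the bottom of its spectrum is strictly lower than for the flat slab~\cite{CEK}.}
\end{Remark}

\subsection{The critical thickness}
Fix $d\geq3$. Let $\theta_g$ be the supremum of the numbers $\vartheta\in[0,1]$ with the following property: for every surface of genus $g$ in $\R^d$ satisfying~(\ref{Ass}) with $a\kappa<\vartheta$, one has $h(\Omega)=h^*$, and no set other than $\Omega$ is a Cheeger set.

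\begin{Theorem}\label{Thm.critical}
One has $\theta_g>0$ for every finite $g$. As the integer $g$ tends to infinity,
\[
\theta_g=\frac{\tau_m}{2g}+O(g^{-2})\,,\qquad\hbox{where }\tau_m:=\frac{(m+2)\,\omega_{m+1}}{4\,\omega_m}\,.
\]
For $d=3$ one has $\tau_1=3\pi/8$, and $\frac1{2g}\leq\theta_g\leq\frac3{4g-2}$ for every $g\geq2$.
\end{Theorem}
\begin{proof}
Let $a=1$ and $\theta\leq\theta_0$. By~(\ref{hstar}) and~(\ref{GB}), we have $h^*\leq h_{\sigma_-}$ as soon as
\[
\frac{2\omega_m\,C\theta}{m+2+\bar K}\leq\sigma_-\,,\qquad\hbox{that is,}\qquad
C\theta\leq\tau_m(1-c_0\theta)\Big(1+\frac{\bar K}{m+2}\Big)\,.
\]
Since $C\leq2g+3$ and $\bar K\geq-2\theta^2$, both this condition and $\theta\leq\theta_0$ follow from $(2g+c)\theta\leq\tau_m$, for a suitable $c$. In that case Theorem~\ref{Thm.general} and Lemma~\ref{Lem.GB} give $h^*\leq h_{\sigma_-}\leq h(\Omega)\leq h^*$, and the statement on Cheeger sets follows from the equality case of Theorem~\ref{Thm.general}. Thus $\theta_g\geq\tau_m/(2g+c)$. The bound $\theta_g\geq1/(2g)$ for $d=3$ is Theorem~\ref{Thm.layer}. Both upper bounds follow from Proposition~\ref{Prop.neck} below.
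\end{proof}

\section{Models with a neck}
One construction shows the role of both the genus and the dimension. Let $a=1$, fix $\theta\in(0,1)$, and put $R:=1/\theta$. Take any compact connected $k$-dimensional submanifold $M_0\subseteq\R^d$. After an isotopy, we may assume that it lies in $\{x_{k+1}\leq0\}$ and coincides with $\R^k\times\{0\}$ near the origin. Dilate it by a large factor $D$. Then replace a disc of fixed radius about the origin by a \emph{finger}, that is, a hypersurface of revolution in $\R^{k+1}$ with the following smooth profile. It turns upwards by a right angle, along a convex arc of curvature at most $1/R$. It then runs at distance $R$ from the axis for a length $\ell\in[1,\infty]$. If $\ell<\infty$, it finally moves slowly out to distance $2R$, and closes with a convex cap of curvature at most $1/R$.

At each point of the profile there is, on either side, a tangent open disc of radius $R$ which avoids the profile and its mirror image. So for all large $D$, independently of $\ell$, the resulting manifold $M$ has reach at least $R$, and it satisfies~(\ref{Ass}) with $\kappa=\theta$. For $\ell<\infty$ it is isotopic to $M_0$. We cut $M$ along the lowest cross-section of the cylindrical part, and call $U$ the piece below the cut.

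\subsection{Surfaces}

\begin{Proposition}\label{Prop.neck}
Let $M_0$ be an orientable surface of genus $g\geq2$. Assume that
\[
d=3\ \hbox{ and }\ \theta>\frac3{4g-2}\,,\qquad\hbox{or that}\qquad
\theta\leq\theta_0\ \hbox{ and }\ (2g-1)\theta>\tau_m(1+c_0\theta)\,.
\]
Then $h(\Omega)<h^*$ for all large $\ell$, and for $\ell=\infty$. If $d=3$ and $\ell=\infty$, the unbounded layer $\Omega$ has a Cheeger set.
\end{Proposition}
\begin{proof}
The boundary of $U$ is a geodesic of length $2\pi R$, so $\int_UK=-2\pi(2g-1)$. If $d=3$, the face of $\Omega_U$ over $\partial U$ is an annulus of area $4\pi R$. Hence
\[
P(\Omega_U)-|\Omega_U|=4\pi R-\frac{8\pi}3\,(2g-1)\,,
\]
which is negative under the first assumption. Under the second,
\[
\sigma_+P_M(U)+\int_U(s-mv)=\frac{4\pi\omega_m}{m+2}\,\bigg(\frac{\tau_m(1+c_0\theta)}\theta-(2g-1)\bigg)<0\,,
\]
and we use Lemma~\ref{Lem.upper}. In both cases $h(\Omega)\leq m-\varepsilon$ for some $\varepsilon>0$ independent of $\ell$. On the other hand, $h^*\to m$ as $\ell\to\infty$, and $h^*=m$ for $\ell=\infty$. This proves the first claim.

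Let now $d=3$ and $\ell=\infty$, so that $h:=h(\Omega)<1$. For large $T$, the set $Z_T:=\Omega\cap\{x_3>T\}$ is the product of a half-line and an annulus of half-width $1$. Slicing and Theorem~\ref{Thm.known} give
\[
P\big(S;\{x_3>T\}\big)\geq|S\cap Z_T|\qquad\hbox{for all }S\subseteq\Omega\,.
\]
Let $S_j$ be a minimizing sequence for~(\ref{cheeger}). Since $h<1$ and $\Omega\setminus Z_T$ is bounded, this inequality bounds $|S_j|$ from above. The isoperimetric inequality bounds it from below. Along a subsequence, $S_j\to S$ locally in $L^1$ and $|S_j|\to|S|+\gamma>0$, with $\gamma\geq0$. We use lower semicontinuity on $\{x_3<T\}$ and the last inequality on $\{x_3>T\}$, and then let $T\to\infty$. This gives
\[
h\,(|S|+\gamma)=\lim P(S_j)\geq P(S)+\gamma\geq h\,|S|+\gamma\,.
\]
Hence $\gamma=0$, and $S$ is a Cheeger set.
\end{proof}

\subsection{Higher dimensions}
A two-dimensional cylinder is intrinsically flat, so lengthening the finger does not change $P(\Omega)-m|\Omega|$. This fails as soon as $k\geq3$.

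\begin{Proposition}\label{Prop.higher}
Let $k\geq3$ and $\theta\in(0,1)$. Every compact connected $k$-dimensional submanifold of $\R^d$ is isotopic to one which satisfies~(\ref{Ass}) with $a\kappa=\theta$, and whose tube is not its own Cheeger set.
\end{Proposition}
\begin{proof}
On the cylindrical part $J=(1+\theta t_1)^{k-1}$, where $t_1$ is the component of $t$ pointing away from the axis. There
\[
s-mv=\int_{|t|<1}t\cdot\nabla_tJ\,dt=\sum_{j\ {\rm even}}j\binom{k-1}j\theta^j\int_{|t|<1}t_1^j\,dt\,,
\]
which is a positive constant because $k-1\geq2$. Consider
\[
\Delta:=\big(P(\Omega)-m|\Omega|\big)-\big(P(\Omega_U)-m|\Omega_U|\big)\,.
\]
This equals $\int_{M\setminus U}(s-mv)$ minus the area of the face over $\partial U$. It does not depend on $D$, and it tends to infinity with $\ell$. Fix $\ell<\infty$ such that $\Delta\geq1$.

Now let $D\to\infty$. Then $|M|\to\infty$, and $s/v\to m$ uniformly outside the finger, so $\lambda:=P(\Omega)/|\Omega|\to m$. The volume $|\Omega\setminus\Omega_U|$ stays fixed. Hence, for large $D$,
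\[
P(\Omega_U)-\lambda|\Omega_U|=-\Delta+(\lambda-m)\,|\Omega\setminus\Omega_U|<0\,,
\]
and therefore $h(\Omega)<P(\Omega)/|\Omega|$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCN} G.~Bellettini, V.~Caselles, and M.~Novaga, \emph{The total variation flow in $\R^N$}, J. Differential Equations \textbf{184} (2002), 475--525.
\bibitem{Borsuk} K.~Borsuk, \emph{Sur la courbure totale des courbes ferm\'ees}, Ann. Soc. Polon. Math. \textbf{20} (1947), 251--265.
\bibitem{CEK} G.~Carron, P.~Exner, and D.~Krej\v{c}i\v{r}\'{\i}k, \emph{Topologically nontrivial quantum layers}, J. Math. Phys. \textbf{45} (2004), 774--784.
\bibitem{Fenchel} W.~Fenchel, \emph{\"Uber Kr\"ummung und Windung geschlossener Raumkurven}, Math. Ann. \textbf{101} (1929), 238--252.
\bibitem{Grieser} D.~Grieser, \emph{The first eigenvalue of the Laplacian, isoperimetric constants, and the Max Flow Min Cut Theorem}, Arch. Math. \textbf{87} (2006), 75--85.
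\bibitem{Gromov1} M.~Gromov, \emph{Metric structures for Riemannian and non-Riemannian spaces}, Birkh\"auser, Boston, 1999.
\bibitem{Gromov2} M.~Gromov, \emph{Four lectures on scalar curvature}, arXiv:1908.10612 (2019).
\bibitem{HK} E.~Heintze and H.~Karcher, \emph{A general comparison theorem with applications to volume estimates for submanifolds}, Ann. Sci. \'Ecole Norm. Sup. \textbf{11} (1978), 451--470.
\bibitem{KLR} B.~Kawohl and T.~Lachand-Robert, \emph{Characterization of Cheeger sets for convex subsets of the plane}, Pacific J. Math. \textbf{225} (2006), 103--118.
\bibitem{KLV} D.~Krej\v{c}i\v{r}\'{\i}k, G.~P. Leonardi, and P.~Vlachopulos, \emph{The Cheeger constant of curved tubes}, Arch. Math. \textbf{112} (2019), 429--436.
\bibitem{KP} D.~Krej\v{c}i\v{r}\'{\i}k and A.~Pratelli, \emph{The Cheeger constant of curved strips}, Pacific J. Math. \textbf{254} (2011), 309--333.
\bibitem{LNS} G.~P. Leonardi, R.~Neumayer, and G.~Saracco, \emph{The Cheeger constant of a Jordan domain without necks}, Calc. Var. Partial Differential Equations \textbf{56} (2017), Art.~164.
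\bibitem{LP} G.~P. Leonardi and A.~Pratelli, \emph{On the Cheeger sets in strips and non-convex domains}, Calc. Var. Partial Differential Equations \textbf{55} (2016), Art.~15.
\bibitem{Maggi} F.~Maggi, \emph{Sets of finite perimeter and geometric variational problems}, Cambridge University Press, 2012.
\bibitem{Morgan} F.~Morgan, \emph{Regularity of isoperimetric hypersurfaces in Riemannian manifolds}, Trans. Amer. Math. Soc. \textbf{355} (2003), 5041--5052.
\bibitem{PS} A.~Pratelli and G.~Saracco, \emph{Cylindrical estimates for the Cheeger constant and applications}, J. Math. Pures Appl. \textbf{194} (2025), 103633.
\bibitem{V} P.~Vlachopulos, \emph{The Cheeger constant of curved tubes in real space forms}, arXiv:2608.18176 (2026).
\bibitem{Weyl} H.~Weyl, \emph{On the volume of tubes}, Amer. J. Math. \textbf{61} (1939), 461--472.
\end{thebibliography}
\end{document}
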